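# A short convergence proof for a full-Newton step feasible interior-point algorithm for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirfam and Haghighi proved that a full-Newton step algorithm based on the function $\psi(t)=\frac{\sqrt t}{2(1+\sqrt t)}$, started at a strictly feasible point close to the central path, solves a $P_*(\kappa)$ linear complementarity problem to accuracy $\epsilon$ in $O\big((4+7\kappa)\sqrt n\log\frac{(x^0)^Ts^0}{\epsilon}\big)$ iterations. We give a short, self-contained proof of this theorem with the same search direction, neighborhood and barrier update, for every $n\ge1$. The centering residual after a step is a nonnegative vector, so it suffices to bound the sum of its entries. The same proof allows a larger neighborhood and barrier update when $\kappa>0$. We also correct an index shift in the original stopping test, at the cost of one Newton step.

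**Keywords:** interior-point methods, $P_*(\kappa)$-linear complementarity problem, full-Newton step, algebraically equivalent transformation, iteration bound

## 1. Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $x,s\in R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

Products, quotients, functions and inequalities of vectors are understood componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. Throughout, $\kappa\ge0$ and $M$ is a $P_*(\kappa)$-matrix in the sense of Kojima et al. [4], that is,

$$u^TMu\ \ge\ -4\kappa\sum_{i=1}^n\max\{u_i(Mu)_i,\,0\}\qquad\text{for all }u\in R^n. \tag{2}$$

The case $\kappa=0$ is the monotone LCP.

Interior-point methods (IPMs) for this class go back to [4]. Roos et al. [9] developed the full-Newton step analysis for linear optimization, and Wang et al. [11] carried it over to $P_*(\kappa)$-LCP. Darvay [1] obtained other search directions by transforming the centering equation before linearizing it. His square-root direction was analyzed for $P_*(\kappa)$-LCP in [10]. Kheirfam and Haghighi [3] introduced the direction studied here. Later, Illés et al. [2] treated a whole class of transformations, with constants depending on the transformation, and Lee and Yun [5] extended that framework to infeasible methods. Recently, Ma et al. [6] improved the dependence on $\kappa$, at the price of a higher power of $n$. They also gave a simple analysis of a different Newton step, based on an operator norm bound for $P_*(\kappa)$-matrices.

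The proof in [3] establishes feasibility by following the step through all step lengths in $[0,1]$, using an auxiliary direction and a concavity estimate. It then bounds the proximity and the duality gap separately, and concludes with numerical estimates that assume $n\ge4$. We replace these arguments by one estimate. If the proximity $\delta$ is less than $1$, then the residual $r=e-x^+s^+/\mu$ after a full step satisfies

$$r\ge0,\qquad e^Tr\le(1+\kappa)\delta^2.$$

Feasibility for $(1+\kappa)\delta^2<1$, quadratic convergence and the gap bound can all be read off from this. The sign of $r$ also lets us discard the cross term when $\mu$ is reduced. No property of $M$ other than (2) is used.

Several ingredients are known. Lemma 1 below is standard [4, 11], and we include its proof. Our formula for $r$ is a form of [3, Eq. (18)], where its sign is used only for the duality gap. For the steps in [1] and [6], the corresponding residual is a square. Bounding a Euclidean norm through a sum of entries is familiar from [7], excluding two simultaneously negative coordinates directly is familiar from [8], and expanding the square in the barrier update is familiar from [9]. Our contribution is to base the whole analysis of the algorithm of [3] on the sign and the sum of $r$.

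Section 2 describes the algorithm, Section 3 contains the complete proof, and Section 4 closes with some remarks.

## 2. The full-Newton step feasible IPM

We recall the central path, the search directions and the algorithm of [3].

### 2.1. Central path

A pair $(x,s)$ is *strictly feasible* if $s=Mx+q$ and $x,s>0$. Such a pair is an *$\epsilon$-approximate solution* of (1) if $x^Ts\le\epsilon$. The central path consists of the strictly feasible pairs with $xs=\mu e$ for some $\mu>0$. For $x,s>0$ and $\mu>0$, put

$$v:=\sqrt{\frac{xs}{\mu}},\qquad p:=e-v^2,\qquad \delta(x,s;\mu):=\|p\|. \tag{3}$$

The last quantity is the proximity measure of [3].

### 2.2. Search directions

Write the centering equation as $\psi(xs/\mu)=\psi(e)$, where $\psi(t)=\frac{\sqrt t}{2(1+\sqrt t)}$. For $t>0$ we have $\big(\psi(1)-\psi(t^2)\big)/\psi'(t^2)=t(1-t^2)$. The Newton system at a strictly feasible pair is therefore

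$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu vp. \tag{4}$$

The full-Newton step is $x^+:=x+\Delta x$, $s^+:=s+\Delta s$, and it preserves the equation $s=Mx+q$. With the scaled directions $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$, the second equation of (4) becomes

$$d_x+d_s=p. \tag{5}$$

The definitions also give

$$d_xd_s=\frac{\Delta x\Delta s}{\mu},\qquad x^+=\frac xv(v+d_x),\qquad s^+=\frac sv(v+d_s). \tag{6}$$

### 2.3. The algorithm

> **Input:** $\epsilon>0$; $\theta,\tau\in(0,1)$; a strictly feasible pair $(x^0,s^0)$ and $\mu^0>0$ with $\delta(x^0,s^0;\mu^0)\le\tau$.
>
> $(x,s,\mu):=(x^0,s^0,\mu^0)$;
>
> **while** $x^Ts>\epsilon$ **do**
>
> $\qquad$ solve (4) for $(\Delta x,\Delta s)$;
>
> $\qquad$ $x:=x+\Delta x$; $\ s:=s+\Delta s$; $\ \mu:=(1-\theta)\mu$;
>
> **end**

The loop test $x^Ts>\epsilon$ is the one used in the experiments of [3], whereas the pseudocode there tests $n\mu>\epsilon$. The iterates are the same in both cases, and Theorem 1 covers both tests.

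## 3. Analysis of the algorithm

In the two lemmas and the corollary, $(x,s)$ is strictly feasible, $\mu>0$ and $\delta:=\delta(x,s;\mu)$. The first lemma is the only place where (2) is used.

**Lemma 1.** *System (4) has a unique solution, and*

$$d_xd_s\le\frac{p^2}{4},\qquad d_x^Td_s\ge-\kappa\delta^2.$$

**Proof.** Take any $\Delta x$ and put $\Delta s=M\Delta x$. Then $d_xd_s\le(d_x+d_s)^2/4$. Since $d_xd_s=\Delta x(M\Delta x)/\mu$, inequality (2) gives

$$d_x^Td_s\ge-\kappa\|d_x+d_s\|^2.$$

For a solution of the homogeneous version of (4) we have $d_s=-d_x$, so this inequality forces $d_x=d_s=0$. Hence the square linear system (4) is nonsingular. The two bounds now follow from (5). □

The next lemma describes the effect of a full-Newton step.

**Lemma 2.** *Suppose that $(1+\kappa)\delta^2<1$. Then $(x^+,s^+)$ is strictly feasible, and $r:=e-x^+s^+/\mu$ satisfies*

$$r\ge0,\qquad \|r\|\le e^Tr\le(1+\kappa)\delta^2.$$

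*In particular, $(x^+)^Ts^+\le n\mu$ and $\delta(x^+,s^+;\mu)\le(1+\kappa)\delta^2$.*

**Proof.** By (5), (6) and $p=(e-v)(e+v)$,

$$r=e-(v+d_x)(v+d_s)=(e-v)p-d_xd_s=\frac{p^2}{e+v}-d_xd_s. \tag{7}$$

Since $\delta<1$, we have $0<v<2e$. The first term on the right of (7) therefore lies between $p^2/3$ and $p^2$. The two bounds of Lemma 1 give, respectively, $r\ge0$ and $e^Tr\le\delta^2+\kappa\delta^2$. As $r\ge0$, we also have $\|r\|\le e^Tr$.

Every entry of $r$ is at most $e^Tr<1$. Thus $v+d_x$ and $v+d_s$ have positive product $e-r$. Their sum $2v+p=e+v(2e-v)$ is positive as well. Hence both vectors are positive, and so are $x^+$ and $s^+$ by (6). □

We now choose the parameters. Fix any number $\gamma\ge1+\kappa$, and let

$$\tau=\frac1{2\gamma},\qquad 0<\theta\le\frac1{1+3\gamma\sqrt n}. \tag{8}$$

The values $\tau=\frac1{2(1+2\kappa)}$ and $\theta=\frac1{(4+7\kappa)\sqrt n}$ of [3] satisfy (8) with $\gamma=1+2\kappa$, because $1+3(1+2\kappa)\sqrt n\le(4+7\kappa)\sqrt n$.

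**Corollary 1.** *If (8) holds and $\delta\le\tau$, then Lemma 2 applies and $\delta(x^+,s^+;(1-\theta)\mu)\le\tau$.*

**Proof.** We have $(1+\kappa)\delta^2\le\gamma\tau^2=\tau/2<1$, so Lemma 2 gives $r\ge0$ and $\|r\|\le\tau/2$. By (8),

$$\frac1{1-\theta}\le\frac43,\qquad \frac{\theta\sqrt n}{1-\theta}\le\frac1{3\gamma}=\frac{2\tau}3.$$

Since $e^Tr\ge0$, it follows that

$$\delta(x^+,s^+;(1-\theta)\mu)^2=\frac{\|r-\theta e\|^2}{(1-\theta)^2}\le\frac{\|r\|^2+n\theta^2}{(1-\theta)^2}\le\Big(\frac{2\tau}3\Big)^2+\Big(\frac{2\tau}3\Big)^2<\tau^2.\qquad\square$$

It remains to count the iterations.

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix of order $n\ge1$, and let $\tau,\theta$ satisfy (8). Let $(x^0,s^0)$ be strictly feasible with $\delta(x^0,s^0;\mu^0)\le\tau$, and put*

$$K:=\max\Big\{0,\Big\lceil\frac1\theta\log\frac{n\mu^0}{\epsilon}\Big\rceil\Big\}.$$

*Then all iterates are well defined and strictly feasible, and the following hold.*

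*(a) The algorithm returns an $\epsilon$-approximate solution after at most $K+1$ iterations.*

*(b) With the loop test $n\mu>\epsilon$, it stops after at most $K$ iterations with $x^Ts\le\frac32\epsilon$. One further Newton step gives $x^Ts\le\epsilon$.*

*Moreover, $n\mu^0\le2(x^0)^Ts^0$. In particular, for $\tau=\frac1{2(1+2\kappa)}$ and $\theta=\frac1{(4+7\kappa)\sqrt n}$, an $\epsilon$-approximate solution is obtained in*

$$O\Big((4+7\kappa)\sqrt n\,\log\frac{(x^0)^Ts^0}{\epsilon}\Big)$$

*iterations, with an absolute implied constant for $\epsilon\le\frac12(x^0)^Ts^0$.*

**Proof.** Ignore the loop test, and let $(x^k,s^k)$ and $\mu^k=(1-\theta)^k\mu^0$ be the values after $k$ iterations. By induction, Lemmas 1 and 2 and Corollary 1 show that every $(x^k,s^k)$ is well defined and strictly feasible, with

$$\delta(x^k,s^k;\mu^k)\le\tau,\qquad (x^{k+1})^Ts^{k+1}\le n\mu^k. \tag{9}$$

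Since $n\mu^K\le n\mu^0\exp(-\theta K)\le\epsilon$, we obtain (a) and the iteration count in (b). By (9) and the Cauchy–Schwarz inequality, $|(x^k)^Ts^k/\mu^k-n|\le\tau\sqrt n\le n/2$, that is,

$$\tfrac12n\mu^k\le(x^k)^Ts^k\le\tfrac32n\mu^k.$$

The upper bound and (9) complete (b). The lower bound with $k=0$ gives $n\mu^0\le2(x^0)^Ts^0$, and the final estimate follows. □

## 4. Conclusions and remarks

The iteration bound of [3] follows from identity (7) and the two elementary inequalities of Lemma 1, with the original parameters and in every dimension. The remarks below are not needed for the proof.

**The intermediate results of [3] are retained.** Strict feasibility is proved in [3] for $\delta<2/(1+\sqrt{1+4\kappa})$. This condition implies the hypothesis of Lemma 2, since

$$\Big(\frac{1+\sqrt{1+4\kappa}}2\Big)^2=\kappa+\frac{1+\sqrt{1+4\kappa}}2\ge1+\kappa.$$

If we use $v\ge\sqrt{1-\delta}\,e$ instead of $v>0$ when summing (7), we get

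$$\|r\|\le e^Tr\le\Big(\kappa+\frac1{1+\sqrt{1-\delta}}\Big)\delta^2\le\frac{(1+2\kappa)\delta^2}{1+\sqrt{1-\delta}},$$

which recovers [3, Lemma 3].

**Larger parameters are admissible.** Taking $\gamma=1+\kappa$ in (8) permits $\tau=\frac1{2(1+\kappa)}$ and $\theta=\frac1{(4+3\kappa)\sqrt n}$. For $\kappa>0$, both exceed the values in [3].

**The extra step in Theorem 1(b) is necessary.** The proof of [3, Lemma 6] uses $(x^k)^Ts^k\le n\mu^k$. Since $\mu$ is reduced after the step, the available bound is $n\mu^{k-1}$. For example, take $M=0$, $q=x^0=s^0=e$, $\mu^0=1$ and $\epsilon=(1-\theta)n$. The first step is zero, and the test $n\mu>\epsilon$ then ends the loop with $x^Ts=n>\epsilon$. This shift does not affect the order of the iteration bound.
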